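\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sN}{\mathsf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ZBM}{Z_{\mathrm{B},M}}
\newcommand{\Zstar}{Z^{*}_{\mathrm{B,SPA}}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Graph-Cover Asymptotics for Double-Edge Factor Graphs: The Generic Case and a Sharp Per-Node Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
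\maketitle

\begin{abstract}
The degree-$M$ Bethe partition function of a factor graph is the $M$-th root of the mean partition function of its $M$-covers. For double-edge factor graphs, Huang and Vontobel proved that it converges to the Bethe partition function when the per-node relative loop weights satisfy $\prod_f(1+L_f)<3/2$.

We determine the asymptotics of the mean itself, and not only its exponential rate. For any graph and alphabets, and for almost every double-edge factor graph on them, the mean equals $n\det(I-J)^{-1/2}\ZB(\mu)^M(1+O(1/M))$. Here $\mu$ is a positive-definite fixed point of the sum-product algorithm, $\ZB(\mu)$ is its Bethe value, $J$ is the Jacobian of the algorithm at $\mu$, and $n$ is a positive integer. No smallness is assumed. The same formula holds, with a complex fixed point, for almost every complex-valued factor graph. In this generality $\mu$ and $n$ are defined topologically, and we do not assert that $\mu$ has the largest Bethe value.

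We also give a checkable condition, with no genericity assumption, under which the formula holds at a given fixed point with $n=1$. The condition is met whenever $L_f<1$ at every node, and the constant $1$ is optimal. Under this condition, the partition function of a single random $M$-cover, divided by $\ZB(\mu)^M$, converges in distribution to a nonzero product over Poisson cycle counts.
\end{abstract}

\section{Introduction}

The sum-product algorithm (SPA) approximates the partition function of a normal factor graph (NFG) by local computations, and so it cannot tell a graph from its finite covers. Vontobel~\cite{V13} turned this observation into a theorem. Let $\bar Z_M(\sN)$ be the mean partition function of the $M$-covers of an NFG $\sN$. If the local functions are nonnegative, then the limit superior of $\ZBM(\sN)=\bar Z_M(\sN)^{1/M}$ is the Bethe partition function.

Double-edge NFGs (DE-NFGs)~\cite{CV17} have complex local functions with positive-semidefinite (PSD) Choi matrices. They describe, among other things, norms of tensor-network states~\cite{AA21}. Cancellations between configurations obstruct the counting argument of~\cite{V13}. Huang and Vontobel~\cite{HV} nevertheless proved a graph-cover theorem for some DE-NFGs. They apply a loop-calculus transform (LCT) at the PSD fixed point whose Bethe value $\Zstar(\sN)$ is largest. At each node $f$, they let $L_f$ be the sum of the moduli of the transformed function at all nonzero arguments, relative to its value at the zero argument. Their main theorem~\cite[Sec.~VII]{HV} is the implication
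\begin{equation}\label{eq:HV}
 \prod_f(1+L_f)<\frac32\quad\Longrightarrow\quad \lim_{M\to\infty}\ZBM(\sN)=\Zstar(\sN).
\end{equation}

The hypothesis forces $\sum_fL_f<1/2$, so it becomes more restrictive as the graph grows. The conclusion concerns only the exponential rate of an average. The next example shows what such a rate leaves out.

\begin{example}\label{ex:cycle}
Join two nodes by two binary edges, and give both nodes the local function $\mathrm{diag}(1,\tau)$, where $\tau\in\CC$. The components of a random $M$-cover correspond to the cycles of a uniform permutation of $M$ points, and a $j$-cycle contributes the factor $1+\tau^{2j}$. A uniform permutation has on average one invariant set of each size, so
\[
 \bar Z_M=\sum_{k=0}^M\tau^{2k}.
\]
For $|\tau|<1$ the exponential rate is $1$, whatever the value of $\tau$. The dependence on $\tau$ appears in the limit $(1-\tau^2)^{-1}$ of the mean and in the fluctuations caused by short cycles.
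\end{example}

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{Exact asymptotics without smallness.} Fix the graph and the alphabets. For almost every DE-NFG there are a positive-definite (PD) fixed point $\mu$ and a positive integer $n$ such that
\begin{equation}\label{eq:main}
 \bar Z_M(\sN)=\frac{n}{\sqrt{\det(I-J_\mu)}}\;\ZB(\mu)^M\,\bigl(1+O(1/M)\bigr),
\end{equation}
where $J_\mu$ is the Jacobian of the SPA at $\mu$ (Theorem~\ref{thm:generic}).

\item \textbf{Removal of the PSD constraint.} Formula~\eqref{eq:main} also holds for almost every NFG with arbitrary complex local functions. The fixed point may then be complex (Theorem~\ref{thm:generic}).

\item \textbf{A sharp per-node condition.} If $L_f<1$ at every node for some fixed point $\mu$, then \eqref{eq:main} holds at $\mu$ with $n=1$. This needs neither genericity nor positivity, and it contains \eqref{eq:HV}. We prove it under a weaker condition on Euclidean norms, with optimal constants (Theorem~\ref{thm:local}).

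\item \textbf{Typical covers.} Under the same per-node condition, we find the limit law of the normalized partition function of one random cover. In particular, the Bethe value gives the exponential rate of all but a vanishing fraction of the covers (Theorem~\ref{thm:local}).
\end{enumerate}

In the first two items, $\mu$ and $n$ are determined by a homology class. We claim neither that $n=1$ in general nor that $\ZB(\mu)=\Zstar(\sN)$ in general.

\textbf{Comparison with related work.}
\begin{itemize}
\item For nonnegative local functions with nondegenerate interior Bethe minima, Mori and Tanaka~\cite[Lemma~16]{MT12} expressed the constant in $\bar Z_M$ through square roots of the edge zeta function, using the formula of Watanabe and Fukumizu~\cite{WF09}. Formula~\eqref{eq:main} is the counterpart of their result in the presence of cancellations.

\item We start from Huang's symmetric-subspace integral~\cite[Ch.~5]{H24}, which is proposed in~\cite{HV} as a route to the general case. Deforming a cycle onto complex saddle points is a classical method; see Pham~\cite{P83}, Duistermaat and van der Kallen~\cite{DK98}, and Baryshnikov, Melczer, and Pemantle~\cite{BMP}. The closest application that we know is Wiesmann's analysis of weighted counts of edge-coloured regular graphs~\cite{W26}. Our additions are the control of the deformation near the zeros and poles of the Bethe function, and a moment argument showing that only PD saddle points can dominate for a generic DE-NFG.

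\item Products over Poisson cycle counts are the usual limit laws of small subgraph conditioning~\cite{J95}. That method was applied to random covers in~\cite{GJR}, and a cycle reweighting for the Ising model at complex temperature appears in~\cite{BHLLR}. Our proof uses no second moment. It bounds the loop series of Chertkov and Chernyak~\cite{CC06} in expectation, in the spirit of Macris and Vuffray~\cite{MV16}.

\item Cluster expansions control the Bethe error of an individual tensor network when loop weights decay faster than a degree-dependent threshold~\cite{MZ25,MZMAG}. The paper~\cite{MZMAG} bounds loop weights by the Cauchy--Schwarz inequality, as we do. Our statements concern random covers, and our thresholds do not depend on the degrees or on the alphabets.
\end{itemize}

\subsection{Basic Notations and Definitions}

We write $(M)_j=M(M-1)\cdots(M-j+1)$ and use $\preceq$ for the order on Hermitian matrices given by the PSD cone. All asymptotic statements are for $M\to\infty$ with $\sN$ fixed, and implied constants may depend on $\sN$. Homology has integer coefficients and is computed with smooth chains.

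Sections~\ref{sec:nfg}--\ref{sec:avg} set up factor graphs, the LCT, and the integral for the average cover. Sections~\ref{sec:generic} and~\ref{sec:local} state the two theorems, and Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendices.

\section{Complex NFGs, DE-NFGs, and Their Finite Covers}\label{sec:nfg}

\begin{definition}
Let $(\cF,\cE)$ be a finite graph without self-loops; parallel edges are allowed. Let $\partial f$ be the set of edges at the node $f$. Each edge $e$ has an alphabet $\mathcal A_e$ of size $q_e$ with a distinguished letter $0$. A \emph{complex NFG} $\sN$ assigns to each node a local function $f:\prod_{e\in\partial f}\mathcal A_e\to\CC$. Its partition function is $Z(\sN)=\sum_x\prod_f f(x_{\partial f})$.

Suppose that $\mathcal A_e=\mathcal X_e\times\mathcal X_e$ for every $e$. The \emph{Choi matrix} $C_g$ of a function $g$ of such pairs has its rows indexed by the first components and its columns by the second components. We call $\sN$ a \emph{DE-NFG} if every $C_f$ is PSD, and a \emph{PD DE-NFG} if every $C_f$ is PD.
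\end{definition}

Edges with $q_e=1$ can be deleted and isolated nodes contribute constant factors, so we exclude both. The complex NFGs on a given graph with given alphabets form a complex vector space $\cV$. For paired alphabets, those with Hermitian Choi matrices form a real subspace $\cV_{\mathrm H}$, and $\cV=\cV_{\mathrm H}\oplus i\cV_{\mathrm H}$. ``Almost every complex NFG'' refers to Lebesgue measure on $\cV$. ``Almost every DE-NFG'' refers to Lebesgue measure on the cone of DE-NFGs in $\cV_{\mathrm H}$.

\begin{definition}
A \emph{message vector} $\mu$ consists of nonzero vectors $\mu_{e,f}\in\CC^{\mathcal A_e}$, $e\in\partial f$, each taken up to scaling. For a node $f$ and an edge $e=(f,f')$, put
\[
 Z_f(\mu)=\sum_{x_{\partial f}}f(x_{\partial f})\prod_{e\in\partial f}\mu_{e,f}(x_e),\qquad
 Z_e(\mu)=\mu_{e,f}^\tp\,\mu_{e,f'},\qquad
 \ZB(\mu)=\frac{\prod_fZ_f(\mu)}{\prod_eZ_e(\mu)}.
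\]
The SPA replaces every $\mu_{e,f'}$ by $\partial Z_f/\partial\mu_{e,f}$. A \emph{fixed point} is a message vector at which all $Z_f$ and $Z_e$ are nonzero and which the SPA preserves up to scaling. For a DE-NFG, a fixed point is \emph{PSD} (\emph{PD}) if each message can be scaled to have a PSD (PD) Choi matrix.
\end{definition}

The quantity $\Zstar(\sN)$ of~\cite{HV} is the largest value of $\ZB$ at a PSD fixed point. The identity
\[
 \frac{\partial\log\ZB}{\partial\mu_{e,f}}=\frac1{Z_f}\frac{\partial Z_f}{\partial\mu_{e,f}}-\frac{\mu_{e,f'}}{Z_e},
\]
together with $\mu_{e,f}^\tp\,\partial Z_f/\partial\mu_{e,f}=Z_f$, shows that the fixed points are exactly the critical points of $\ZB$ at which no $Z_f$ or $Z_e$ vanishes.

We use two facts from~\cite[Apps.~A and~C]{HV}.
\begin{itemize}
\item[(P1)] Every DE-NFG has a nonnegative partition function.
\item[(P2)] In a PD DE-NFG, the SPA maps nonzero PSD messages to PD messages. Hence every PSD fixed point is PD and has $\ZB(\mu)>0$.
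\end{itemize}
For (P2), note that the quadratic form of an updated message, evaluated at a nonzero vector, is the trace of $C_f$ against a nonzero PSD matrix.

\begin{definition}
The random $M$-cover $\hat\sN_M$ has nodes $(f,m)$, $1\le m\le M$, each carrying the local function $f$. For every edge $e=(f,f')$, choose an independent uniform permutation $\sigma_e$ of $\{1,\dots,M\}$, and join $(f,m)$ to $(f',\sigma_e(m))$ by a copy of $e$. Put $\bar Z_M(\sN)=\EE Z(\hat\sN_M)$. For a DE-NFG, put $\ZBM(\sN)=\bar Z_M(\sN)^{1/M}$.
\end{definition}

\section{The Loop-Calculus Transform and the SPA Jacobian}\label{sec:lct}

\begin{definition}
An \emph{LCT at a fixed point $\mu$} is a family of $q_e\times q_e$ matrices $G_{e,f}$ such that $G_{e,f}G_{e,f'}^\tp=I$ for every $e=(f,f')$, and column $0$ of $G_{e,f}$ is a multiple of $\mu_{e,f}$. The transformed local functions are
\[
 \mathring f(y_{\partial f})=\sum_{x_{\partial f}}f(x_{\partial f})\prod_{e\in\partial f}G_{e,f}(x_e,y_e).
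\]
\end{definition}

Such matrices exist because $Z_e(\mu)\ne0$: complete $\mu_{e,f}$ to a basis by vectors annihilated by $\mu_{e,f'}^\tp$, and use the dual basis at $f'$. The explicit transform of~\cite[Sec.~V]{HV} is one admissible choice.

An LCT preserves the partition function of every cover, since the two matrices on each lifted edge cancel. The substitution of $G_{e,f}u_{e,f}$ for the message at $(e,f)$ preserves each $Z_e$ and turns $Z_f$ into $Z_{\mathring f}$. In the new variables, every message of $\mu$ is the indicator of the letter $0$. It follows that
\begin{equation}\label{eq:lct}
 \prod_f\mathring f(0)=\ZB(\mu),\qquad \mathring f(y)=0\ \text{ if $y$ has exactly one nonzero entry}.
\end{equation}

Write $u_{e,f}=(1,z_{e,f})$. The vector $z=(z_{e,f})$ gives local coordinates at $\mu$, and it has
\[
 d=2\sum_e(q_e-1)
\]
components. Define two $d\times d$ matrices, with blocks indexed by the pairs $(e,f)$.
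\begin{itemize}
\item The matrix $R$ exchanges $z_{e,f}$ and $z_{e,f'}$ for every $e=(f,f')$.
\item For distinct $e,e'\in\partial f$ and nonzero letters $a,b$, the $(a,b)$ entry of the block $B_{(e,f),(e',f)}$ is $\mathring f(y)/\mathring f(0)$, where $y_e=a$, $y_{e'}=b$, and $y$ is zero elsewhere. All other blocks of $B$ vanish.
\end{itemize}
By \eqref{eq:lct}, the Jacobian of the SPA at $\mu$ is $J_\mu=RB$. Its spectrum therefore does not depend on the choice of LCT. Since $Z_e=1+z_{e,f}^\tp z_{e,f'}$ and $R^2=I$, we also have
\begin{equation}\label{eq:hess}
 \ZB(z)=\ZB(\mu)\exp\Bigl(-\tfrac12z^\tp R(I-J_\mu)z+O(\|z\|^3)\Bigr).
\end{equation}
Thus $\mu$ is a nondegenerate critical point if and only if $\det(I-J_\mu)\neq0$.

\section{The Average $M$-Cover as a Contour Integral}\label{sec:avg}

The message vectors form the compact complex manifold $\bar X=\prod_{(e,f)}\mathbb P^{q_e-1}$, of dimension $d$. For $\alpha\in\cF\cup\cE$ let $D_\alpha=\{Z_\alpha=0\}$, and put
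\[
 D=\bigcup_{\alpha\in\cF\cup\cE}D_\alpha,\qquad X=\bar X\setminus\bigcup_{e\in\cE}D_e .
\]
We write $F$ for $\ZB$ regarded as a holomorphic function on $X$.

Let $u,v$ be the two messages on an edge $e$. The map $(u,v)\mapsto uv^\tp/v^\tp u$ identifies the corresponding factor of $X$ with the variety of idempotent matrices of trace one. Hence $X$ is an affine variety. Define
\[
 \omega_e=\frac1{2\pi i}\,\mathrm d\Bigl(\frac{v^\tp\mathrm du}{v^\tp u}\Bigr),\qquad
 \Omega=\bigwedge_e\omega_e^{\,q_e-1},\qquad
 \Gamma=\{v=\bar u\text{ on every edge}\}.
\]
The form $\omega_e$ is unchanged by rescaling $u$ or $v$, so $\Omega$ is a holomorphic $d$-form on $X$. It is also unchanged by an LCT substitution. In the coordinates of Section~\ref{sec:lct},
\begin{equation}\label{eq:omega}
 \Omega|_{z=0}=\pm\,(2\pi i)^{-d/2}\Bigl(\prod_e(q_e-1)!\Bigr)\,\mathrm dz_1\wedge\dots\wedge\mathrm dz_d .
\end{equation}
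The set $\Gamma\cong\prod_e\mathbb P^{q_e-1}$ is a compact oriented submanifold of $X$ of real dimension $d$. On $\Gamma$, each $\omega_e$ is the normalized Fubini--Study form, so $\Omega$ is the unitarily invariant probability measure.

The next lemma is the symmetric-subspace transform of~\cite{H24}, written in holomorphic terms.

\begin{lemma}\label{lem:int}
For every complex NFG,
\[
 \bar Z_M(\sN)=c_M\int_\Gamma F^M\,\Omega,\qquad c_M=\prod_e\binom{M+q_e-1}{M}.
\]
\end{lemma}

\begin{proof}
Averaging over $\sigma_e$ places the projector onto the symmetric subspace of $(\CC^{q_e})^{\otimes M}$ between the copies of $f$ and the copies of $f'$. This projector equals $\binom{M+q_e-1}{M}\EE(\psi\bar\psi^\tp)^{\otimes M}$, where $\psi$ is a uniform unit vector~\cite{Ha13}. Every copy of $f$ then receives $\psi$, every copy of $f'$ receives $\bar\psi$, and $Z_e=1$.
\end{proof}

\section{The Graph-Cover Theorem for Generic NFGs}\label{sec:generic}

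The integrand in Lemma~\ref{lem:int} is a closed form, so $\Gamma$ may be replaced by any homologous cycle. The following condition lets us move $\Gamma$ downhill until fixed points stop it.

\begin{definition}
A complex NFG is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] At every point of $\bar X$, the functions $Z_\alpha$ that vanish there, written in an affine chart, have linearly independent differentials.
\item[(R2)] Every fixed point satisfies $\det(I-J_\mu)\ne0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:generic}
The irregular NFGs are contained in a proper algebraic subset of $\cV$. In particular, they have measure zero both in $\cV$ and in $\cV_{\mathrm H}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

\begin{proposition}\label{prop:saddle}
Let $\sN$ be regular. There are a number $\rho>0$, a nonempty finite set $\cD$ of fixed points with $|F(\mu)|=\rho$, positive integers $n_\mu$, and choices of the square roots in
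\[
 A_\mu=\frac{n_\mu}{\sqrt{\det(I-J_\mu)}},\qquad\mu\in\cD,
\]
such that every holomorphic function $\phi$ on $X$ satisfies
\begin{equation}\label{eq:saddle}
 c_M\int_\Gamma\phi\,F^M\,\Omega=\sum_{\mu\in\cD}A_\mu\,\phi(\mu)F(\mu)^M+O_\phi(\rho^M/M).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:saddle}.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $\rho$, $\cD$, and $n_\mu$ be as in Proposition~\ref{prop:saddle}.
\begin{enumerate}
\item Every regular complex NFG satisfies
\[
 \bar Z_M(\sN)=\sum_{\mu\in\cD}\frac{n_\mu\,\ZB(\mu)^M}{\sqrt{\det(I-J_\mu)}}+O(\rho^M/M).
\]
\item If $\sN$ is a regular PD DE-NFG, then every $\mu\in\cD$ is a PD fixed point with $\ZB(\mu)=\rho$ and $\det(I-J_\mu)>0$. The square roots are the positive ones.
\item Almost every complex NFG, and almost every DE-NFG, is regular with $|\cD|=1$. Hence \eqref{eq:main} holds for it. In the DE-NFG case the fixed point is PD.
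\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

By continuity, the exponential rate can be carried over to irregular PD DE-NFGs.

\begin{corollary}\label{cor:pd}
For every PD DE-NFG, $\lim_M\ZBM(\sN)$ exists and equals $\ZB(\mu)$ for some PD fixed point $\mu$. The limit is thus at most $\Zstar(\sN)$, with equality if the PSD fixed point is unique.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:generic}, there are regular PD DE-NFGs $\sN_k$ whose Choi matrices satisfy $e^{-1/k}C_f\preceq C_f^{(k)}\preceq e^{1/k}C_f$. By multilinearity and (P1), the partition function of a cover is monotone in the Choi matrices. Therefore
\[
 e^{-|\cF|/k}\,\ZBM(\sN_k)\le\ZBM(\sN)\le e^{|\cF|/k}\,\ZBM(\sN_k)\qquad\text{for all }M.
\]
By Theorem~\ref{thm:generic}, $\ZBM(\sN_k)$ converges to the Bethe value $\rho_k$ of a PD fixed point $\mu_k$ of $\sN_k$. Hence $\lim_M\ZBM(\sN)$ exists and equals $\lim_k\rho_k$.

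Scale the messages of $\mu_k$ to have trace one, and pass to a subsequence with limit $\mu$. By (P2), the trace-normalized SPA update is jointly continuous in the PD local functions and the trace-one PSD messages, and its values are PD. So $\mu$ is a PD fixed point of $\sN$, and $\ZB(\mu)=\lim_k\rho_k$.
\end{proof}

\section{The Graph-Cover Theorem under a Per-Node Condition}\label{sec:local}

In this section $\sN$ is any complex NFG, regular or not. Fix a fixed point $\mu$ and an LCT at $\mu$. For $S\subseteq\partial f$, put
\[
 r_f(S)=\frac1{|\mathring f(0)|}\Biggl(\sum_{y:\ \{e\,:\,y_e\ne0\}=S}|\mathring f(y)|^2\Biggr)^{1/2}.
\]
Then $r_f(\emptyset)=1$, and $r_f(S)=0$ for $|S|=1$. The loop weight of~\cite{HV} satisfies
\begin{equation}\label{eq:L}
 L_f=\sum_{y\neq0}\frac{|\mathring f(y)|}{|\mathring f(0)|}\ \ge\ \sum_{S\ne\emptyset}r_f(S).
\end{equation}

\begin{definition}
A \emph{pattern} is a finite graph together with a graph homomorphism to $(\cF,\cE)$ that is injective on the edges at each vertex. A \emph{cycle type} $c$ is an isomorphism class of patterns whose graph is a cycle. Let $|c|\ge2$ be its length and $\kappa(c)$ its number of automorphisms as a pattern. A vertex of $c$ that lies over $f$, and whose two edges lie over $e$ and $e'$, is given the matrix $B_{(e,f),(e',f)}$. The \emph{weight} $w(c)$ is the trace of the product of these matrices around the cycle.
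\end{definition}

A cycle type of length $k$ accounts for $2k/\kappa(c)$ rooted, oriented, cyclically non-backtracking closed walks. Therefore
\begin{equation}\label{eq:trace}
 \frac{\tr J_\mu^k}{2k}=\sum_{|c|=k}\frac{w(c)}{\kappa(c)}.
\end{equation}

\begin{theorem}\label{thm:local}
Suppose that every node $f$ satisfies at least one of the inequalities
\begin{equation}\label{eq:cond}
 \sum_{S\ne\emptyset}r_f(S)<1,\qquad\qquad\sum_{S\neq\emptyset}r_f(S)^2<\frac12 .
\end{equation}
Then the following hold.
\begin{enumerate}
\item The spectral radius of $J_\mu$ is less than one, and
\[
 \bar Z_M(\sN)=\det(I-J_\mu)^{-1/2}\,\ZB(\mu)^M\bigl(1+O(1/M)\bigr),
\]
where $\det(I-J_\mu)^{-1/2}$ denotes the branch $\exp\bigl(\sum_{k\ge1}\tr J_\mu^k/(2k)\bigr)$.
\item Let the variables $N_c$ be independent and Poisson with means $1/\kappa(c)$. Then
\[
 \frac{Z(\hat\sN_M)}{\ZB(\mu)^M}\ \longrightarrow\ W=\prod_c\bigl(1+w(c)\bigr)^{N_c}\qquad\text{in distribution}.
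\]
Almost surely, the product converges absolutely and is nonzero. In particular, $|Z(\hat\sN_M)|^{1/M}\to|\ZB(\mu)|$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm2}.
\end{proof}

\subsection{Discussion of the Condition}

\emph{Relation to \eqref{eq:HV}.} Let $\sN$ be a DE-NFG, and let $\mu$ attain $\Zstar(\sN)$. By \eqref{eq:L} and Theorem~\ref{thm:local}, the conclusion of \eqref{eq:HV} holds as soon as $\max_fL_f<1$. Each node is tested separately, so the size of the graph plays no role.

\emph{Optimality.} Neither constant in \eqref{eq:cond} can be increased in Theorem~\ref{thm:local}, even for DE-NFGs. The two examples below have nonnegative local functions. Replacing each letter $x$ by $(x,x)$ and extending by zero makes them DE-NFGs with diagonal Choi matrices, and changes neither $\bar Z_M$ nor $r_f$. In both examples, every message of $\mu$ is the indicator of $0$, the LCT is the identity, and $\ZB(\mu)=1$.
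\begin{itemize}
\item In Example~\ref{ex:cycle} with $\tau\ge0$, we have $\sum_{S\neq\emptyset}r_f(S)=L_f=\tau$. At $\tau=1$ the mean $\bar Z_M=M+1$ is unbounded. For $\tau>1$ even its exponential rate differs from $\ZB(\mu)$.
\item Join two nodes by $\Delta\ge2$ binary edges. Let both local functions equal $1$ at the zero word, $1/(\Delta-1)$ at the words of weight two, and $0$ elsewhere. Then $\sum_{S\ne\emptyset}r_f(S)^2=\Delta/(2\Delta-2)$, which tends to $1/2$ as $\Delta\to\infty$. All row sums of $J_\mu$ equal one, so $\det(I-J_\mu)=0$ and part~1 fails.
\end{itemize}

\subsection{Checking the Condition on a Single Cycle}

The example in~\cite[Sec.~VII-B]{HV} is a triangle with binary sets $\mathcal X_e$. Each Choi matrix is the identity plus $\epsilon$ times the exchange matrix, and is PD for real $\epsilon$ with $|\epsilon|<1$. The hypothesis of \eqref{eq:HV} holds only for $|\epsilon|<((3/2)^{1/3}-1)/2\approx0.072$.

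As computed in~\cite{HV}, the nonzero values of each $\mathring f$ are $\mathring f(0)=2$ and four values $\epsilon$ at words of weight two. Hence $\sum_{S\ne\emptyset}r_f(S)=|\epsilon|$, and Theorem~\ref{thm:local} covers the whole range $|\epsilon|<1$. The cycle type that winds $j$ times around the triangle has weight $\epsilon^{3j}$ and $j$ automorphisms. Thus
\[
 8^{-M}\bar Z_M\to\frac1{1-\epsilon^3},\qquad
 8^{-M}Z(\hat\sN_M)\to\prod_{j\ge1}(1+\epsilon^{3j})^{N_j}\ \text{ in distribution},
\]
where the $N_j$ are independent and Poisson with means $1/j$.

\section{Conclusion and Open Problems}\label{sec:concl}

For almost every DE-NFG, and almost every complex NFG, one SPA fixed point and its Jacobian determine the asymptotics of the average cover up to an integer factor. Under the per-node condition \eqref{eq:cond}, the fixed point is known, the factor is one, and a typical cover has the same exponential rate. We leave three questions open.
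\begin{itemize}
\item \textbf{The multiplicity.} Is $n_\mu=1$ for every regular PD DE-NFG and every $\mu\in\cD$?
\item \textbf{Irregular graphs.} Symmetric or low-rank local functions may violate (R1) or (R2). Which subexponential factors can then occur?
\item \textbf{Typical covers.} How far beyond \eqref{eq:cond} does the limit law of Theorem~\ref{thm:local} persist?
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

We use the algebraic form of Sard's theorem. Let $\Psi$ be a morphism from a Zariski-open subset of $\cV\times\CC^d$ to $\CC^k$ that is a submersion along its zero set. Then, for all $\sN$ outside a proper algebraic subset of $\cV$, zero is a regular value of $\Psi(\sN,\cdot)$. This is generic smoothness applied to the projection $\Psi^{-1}(0)\to\cV$. We apply it in each of the finitely many standard affine charts of $\bar X$.

For (R1), take $\Psi=(Z_\alpha)_{\alpha\in A}$ for each $A\subseteq\cF\cup\cE$. The function $Z_e$ involves only the variables of the edge $e$ and has nonzero differential at its zeros. The value of $Z_f$ can be changed by varying $f$, which affects no other component. So $\Psi$ is a submersion along its zero set.

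For (R2), let $\Psi$ be the gradient of $\log F$ in the message variables, on the set where no $Z_\alpha$ vanishes. By varying $f$, we can add to $Z_f$ any affine function of its variables that vanishes at a given point. This changes the components of $\Psi$ that belong to $f$ arbitrarily, and leaves the others unchanged. So $\Psi$ is a submersion, and by \eqref{eq:hess} zero is a regular value exactly when (R2) holds in the chart.

Finally, a nonzero polynomial on $\cV$ cannot vanish identically on the real form $\cV_{\mathrm H}$. Its zero set in $\cV_{\mathrm H}$ is therefore null. \qed

\section{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

By (R2) and the holomorphic Morse lemma, each fixed point $\mu$ has local holomorphic coordinates $y=y'+iy''$, with $y',y''\in\mathbb R^d$, in which $F=F(\mu)e^{-y^\tp y/2}$. Thus
\[
 |F|=|F(\mu)|\,e^{(\|y''\|^2-\|y'\|^2)/2}.
\]
Let $U_\mu=\{\|y'\|<\delta,\ \|y''\|<\delta\}$ be the box of radius $\delta$ at $\mu$.

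\begin{lemma}\label{lem:flow}
There are finitely many fixed points. For every sufficiently small $\delta>0$, there is a smooth vector field $\xi$ on $\bar X$, tangent to every $D_\alpha$, with the following properties.
\begin{itemize}
\item[(i)] On the closure of $U_\mu$, its flow is $\dot y'=y'$, $\dot y''=-y''$.
\item[(ii)] We have $\xi\log|F|\le0$ off $D$. Off $D\cup\bigcup_\mu U_\mu$, the function $\xi\log|F|$ is bounded above by a negative constant.
\item[(iii)] The forward orbit of a compact subset of $X$ is contained in a compact subset of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h_\alpha$ be $|Z_\alpha|^2$ divided by the product of the squared norms of the messages that occur in $Z_\alpha$. Each $h_\alpha$ is a smooth function on $\bar X$, and $|F|^2=\prod_fh_f/\prod_eh_e$.

Fix $x\in D$, and let $A=\{\alpha:x\in D_\alpha\}$. For $\alpha\in A$, multiply the local holomorphic function $Z_\alpha$ by a positive smooth function to obtain $\zeta_\alpha$ with $|\zeta_\alpha|^2=h_\alpha$. Choose $\alpha_0\in A$, taking a node if $A$ contains one. Multiply $\zeta_{\alpha_0}$ by a further positive smooth function so that, near $x$,
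\[
 |F|=\prod_{f\in A\cap\cF}|\zeta_f|\Big/\prod_{e\in A\cap\cE}|\zeta_e| .
\]
These multiplications only rescale the differentials at $x$. By (R1), the real and imaginary parts of the $\zeta_\alpha$ therefore extend to a smooth coordinate system near $x$.

Let $\xi_x$ generate the flow that multiplies $\zeta_{\alpha_0}$ by $e^{-t}$ if $\alpha_0$ is a node, and by $e^{t}$ if it is an edge, and that fixes the other coordinates. This field is tangent to each $D_\alpha$, and $\xi_x\log|F|=-1$ off $D$. For edges $e\in A\setminus\{\alpha_0\}$ we have $\xi_xh_e=0$. If $\alpha_0$ is an edge, write $h_{\alpha_0}=b\,|\zeta_{\alpha_0}|^2$ with $b$ smooth and positive. Then $\xi_xh_{\alpha_0}=(2b+\xi_xb)|\zeta_{\alpha_0}|^2$, which is nonnegative near $x$ because $\xi_x$ vanishes at $x$. Shrink the neighborhood of $x$ so that this holds throughout it, and so that $h_\alpha$ is bounded away from zero on it for every $\alpha\notin A$.

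The fields $\xi_x$ show that some neighborhood of $D$ contains no fixed point. The fixed points are isolated by (R2), so by compactness there are finitely many.

Take $\delta$ so small that the closed boxes of radius $2\delta$ are pairwise disjoint and avoid $D$. On the open boxes of radius $2\delta$, use the field in (i); it satisfies $\xi\log|F|=-\|y\|^2$. Cover the compact complement of these boxes by finitely many open sets that avoid the closures of the $U_\mu$. At points of $D$, use the neighborhoods and fields constructed above. At the other points $\mathrm d\log|F|\ne0$, so we can use neighborhoods whose closures avoid $D$, with fields satisfying $\xi\log|F|=-1$.

Combine these fields by a partition of unity. Tangency, (i), and (ii) follow. Since the cover is finite, there is an $\eta>0$ such that $\xi h_e\ge0$ wherever $h_e<\eta$, for every edge $e$. For $0<\eta'<\eta$, the compact set $\{\min_eh_e\ge\eta'\}$ is then forward invariant. Every compact subset of $X$ lies in one of these sets, which proves (iii).
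\end{proof}

The flow of $\xi$ exists for all times because $\bar X$ is compact. By tangency, it preserves $X$ and $F^{-1}(0)$. Put $X_r=\{x\in X:|F(x)|<r\}$ and define
\[
 \rho=\inf\{r>0:\ \Gamma\text{ is homologous in $X$ to a cycle in }X_r\}.
\]
This number is finite because $\Gamma$ is compact.

\emph{Step 1: $\rho>0$.} Suppose that $\rho=0$. Then $\Gamma$ is homologous to a cycle $\gamma$ in a set $X_r$ that meets no box. By (ii) and (iii), the flow keeps $\gamma$ in a compact subset of $X$ while $|F|$ tends to zero uniformly on it. So the flow carries $\gamma$ into any given neighborhood of $F^{-1}(0)$ in $X$.

The pair $(X,F^{-1}(0))$ can be triangulated, so one such neighborhood deformation retracts onto $F^{-1}(0)$. This set is an affine variety of dimension at most $d-1$. A Stein space of complex dimension $k$ has no homology in degrees above $k$~\cite{N67}. Hence $\Gamma$ is null-homologous in $X$, which contradicts $\int_\Gamma\Omega=1$.

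\emph{Step 2: decomposition of the cycle.} Let $\mathcal C$ be the set of fixed points with $|F(\mu)|=\rho$; for the moment it may be empty. Choose $\delta$ and $\varepsilon>0$ so small that the boxes of all other fixed points avoid $\{\rho\le|F|\le\rho+\varepsilon\}$. Put
\[
 Y=X_\rho\cup\bigcup_{\mu\in\mathcal C}U_\mu .
\]
For $\mu\in\mathcal C$, an orbit can leave $U_\mu$ only at a point with $\|y''\|<\|y'\|=\delta$, and such a point lies in $X_\rho$. So $Y$ is forward invariant. By (ii), the flow carries $X_{\rho+\varepsilon}$ into $Y$ in bounded time. Thus $\Gamma$ is homologous to a cycle in $Y$.

By excision,
\[
 H_d(Y,X_\rho)\cong\bigoplus_{\mu\in\mathcal C}H_d(U_\mu,U_\mu\cap X_\rho).
\]
Here $U_\mu\cap X_\rho=\{\|y''\|<\|y'\|<\delta\}$. Shrinking $y''$ to zero retracts the pair $(U_\mu,U_\mu\cap X_\rho)$ onto an open $d$-ball and the same ball without its center. So each summand is $\mathbb Z$, generated by the disc $\Delta_\mu=\{y''=0,\ \|y'\|\le\delta/2\}$. Consequently, $\Gamma$ is homologous in $X$ to
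\begin{equation}\label{eq:decomp}
 \sum_{\mu\in\mathcal C}n_\mu\Delta_\mu+\gamma',
\end{equation}
where the $n_\mu$ are integers and $\gamma'$ is a chain in $X_\rho$. Orient the discs so that $n_\mu\geq0$. The support of $\gamma'$ is compact, so it lies in $X_{\rho'}$ for some $\rho'<\rho$. By the definition of $\rho$, the set $\cD=\{\mu\in\mathcal C:n_\mu>0\}$ is not empty.

\emph{Step 3: evaluation.} The form $\phi F^M\Omega$ is holomorphic of top degree, hence closed. We may therefore integrate it over \eqref{eq:decomp}. The chain $\gamma'$ contributes $O((\rho')^M)$. Near $\mu$, write $\Omega=\beta(y)\,\mathrm dy_1\wedge\dots\wedge\mathrm dy_d$. The real Laplace method gives
\[
 \int_{\Delta_\mu}\phi F^M\Omega=\pm F(\mu)^M\Bigl(\frac{2\pi}M\Bigr)^{d/2}\bigl(\phi(\mu)\beta(0)+O(1/M)\bigr).
\]
We have $c_M=M^{d/2}(1+O(1/M))/\prod_e(q_e-1)!$. By \eqref{eq:omega}, the coefficient of $\phi(\mu)F(\mu)^M$ after multiplication by $c_M$ is therefore $\pm i^{-d/2}\det(\partial z/\partial y)$, evaluated at $\mu$. By \eqref{eq:hess} and $\det R=(-1)^{d/2}$,
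\[
 \det(\partial z/\partial y)^2=\frac{(-1)^{d/2}}{\det(I-J_\mu)} .
\]
So the square of the coefficient is $1/\det(I-J_\mu)$. This proves \eqref{eq:saddle}. \qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:thm1}

Part~1 is Lemma~\ref{lem:int} combined with \eqref{eq:saddle} for $\phi=1$.

For $g=(g_f)_f\in\cV$, let $\sN+tg$ be the NFG with local functions $f+tg_f$, and let $F_t$ be its Bethe function. For a fixed point $\mu$ of $\sN$, put
\[
 \ell_\mu(g)=\frac{\partial_tF_t(\mu)|_{t=0}}{F(\mu)}=\sum_f\frac{Z_{g_f}(\mu)}{Z_f(\mu)} .
\]
The linear functional $\ell_\mu$ determines each tensor $\bigotimes_{e\in\partial f}\mu_{e,f}/Z_f(\mu)$, and hence each message up to scaling. So distinct fixed points have distinct functionals. Their restrictions to $\cV_{\mathrm H}$ are also distinct, because $\cV_{\mathrm H}$ spans $\cV$ over $\CC$.

\emph{Proof of part 2.} Choose $g\in\cV_{\mathrm H}$ with $0\prec C_{g_f}\prec C_f$ for all $f$, and such that the numbers $\ell_\mu(g)$, $\mu\in\cD$, are distinct. The second requirement excludes only finitely many proper subspaces.

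Write $f+tg_f=(f-g_f)+(1+t)g_f$, and expand at every node of every cover. By (P1),
\[
 \bar Z_M(\sN+tg)=\sum_{k=0}^{M|\cF|}b_{M,k}(1+t)^k\qquad\text{with }b_{M,k}\ge0.
\]
Let $\nu_M$ be the positive measure on $[0,|\cF|]$ that has mass $\rho^{-M}b_{M,k}$ at $k/M$. Its total mass is bounded, by part~1.

Fix $j\ge1$. The chain rule gives
\[
 \partial_t^jF_t^M\big|_{t=0}=\sum_{l=1}^j(M)_l\,\phi_{j,l}\,F^{M-l},
\]
where the $\phi_{j,l}$ are holomorphic on $X$ and independent of $M$, and $\phi_{j,j}=(\partial_tF_t|_{t=0})^j$. Differentiate the formula of Lemma~\ref{lem:int} for $\sN+tg$. Then apply \eqref{eq:saddle} with exponent $M-l$, using $c_M/c_{M-l}=1+O(1/M)$. This gives
\[
 \rho^{-M}\sum_kb_{M,k}\frac{(k)_j}{M^j}=\sum_{\mu\in\cD}A_\mu\Bigl(\frac{F(\mu)}\rho\Bigr)^M\ell_\mu(g)^j+O(1/M).
\]
The same identity holds for $j=0$. Moreover, $(k)_j/M^j=(k/M)^j+O(1/M)$ uniformly for $0\le k\le M|\cF|$.

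Pass to a subsequence along which $\nu_M$ converges weakly to a positive measure $\nu$, and each $(F(\mu)/\rho)^M$ converges to a number $\chi_\mu$ of modulus one. Then
\begin{equation}\label{eq:moments}
 \int p\,\mathrm d\nu=\sum_{\mu\in\cD}A_\mu\chi_\mu\,p(\ell_\mu(g))\qquad\text{for every polynomial }p .
\end{equation}
The polynomial $\prod_{\mu\in\cD}(x-\ell_\mu(g))(x-\overline{\ell_\mu(g)})$ is nonnegative on the real line, and its integral is zero by \eqref{eq:moments}. So $\nu$ is carried by those points $\ell_\mu(g)$ that lie in $[0,|\cF|]$. Lagrange interpolation in \eqref{eq:moments} now yields $A_\mu\chi_\mu=\nu(\{\ell_\mu(g)\})$. The left-hand side is nonzero, and therefore
\begin{equation}\label{eq:pos}
 \ell_\mu(g)\ge0\quad\text{and}\quad A_\mu\chi_\mu>0\qquad\text{for all }\mu\in\cD.
\end{equation}

By continuity, $\ell_\mu(g)\ge0$ whenever $0\preceq C_{g_f}\preceq C_f$ for all $f$. Since each $C_f$ is PD, scaling extends this to all $g$ with PSD Choi matrices. Taking $g$ supported at one node shows that
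\[
 \frac1{Z_f(\mu)}\bigotimes_{e\in\partial f}C_{\mu_{e,f}}\succeq0\qquad\text{for every }f .
\]
The quadratic form of a nonzero complex matrix is not identically zero. Evaluate the quadratic forms of all factors but one at vectors where they do not vanish. This shows that a nonzero multiple of the remaining factor is PSD.

So $\mu$ is a PSD fixed point. By (P2), it is PD and $F(\mu)>0$. Hence $F(\mu)=\rho$ and $\chi_\mu=1$, and \eqref{eq:pos} gives $A_\mu>0$. The chosen square root $n_\mu/A_\mu$ of $\det(I-J_\mu)$ is thus positive, which proves part~2.

\emph{Proof of part 3.} Let $\mu\neq\mu'$ be nondegenerate fixed points of some $\sN\in\cV$. By the implicit function theorem, they continue uniquely and holomorphically over a small ball around $\sN$. Since they are critical points of $F$, the logarithmic differential of $F(\mu)/F(\mu')$ with respect to the local functions is $\ell_\mu-\ell_{\mu'}\ne0$. The ratio is therefore a nonconstant holomorphic function on the ball.

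It follows that $\{|F(\mu)|=|F(\mu')|\}$ is a null subset of the ball, and that $\{F(\mu)=F(\mu')\}$ meets $\cV_{\mathrm H}$ in a null subset of $\cV_{\mathrm H}$. Countably many such local branches cover all triples $(\sN,\mu,\mu')$.

Together with Lemma~\ref{lem:generic}, this shows that almost every complex NFG is regular and has Bethe values of pairwise distinct moduli. Then $|\cD|=1$. Likewise, almost every DE-NFG is PD and regular and has pairwise distinct Bethe values. Then $|\cD|=1$ by part~2. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:thm2}

By \eqref{eq:lct}, we may replace each $f$ by $\mathring f/\mathring f(0)$. The partition function of the random cover then becomes $W_M=Z(\hat\sN_M)/\ZB(\mu)^M$. Write $t^S=\prod_{e\in S}t_e$ and
\[
 P_f(t)=\sum_{S\subseteq\partial f}r_f(S)\,t^S .
\]

\begin{lemma}\label{lem:node}
There is a $\theta\in(0,1)$ such that $P_f(t)\le\prod_{e\in\partial f}(1+\theta t_e^2)^{1/2}$ for all $f$ and all $t\ge0$.
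\end{lemma}

\begin{proof}
Take $\theta$ so close to one that the numbers $r'_f(S)=\theta^{-|S|/2}r_f(S)$ still satisfy the hypothesis \eqref{eq:cond}. Put $s_e=\sqrt\theta\,t_e$ and $\eta=\prod_{e\in\partial f}(1+s_e^2)^{1/2}\geq1$. We must show that
\[
 \sum_{|S|\ge2}r'_f(S)s^S\le\eta-1 .
\]

Let $|S|\ge2$ and $e\in S$. By the Cauchy--Schwarz inequality,
\[
 1+s^S\le(1+s_e^2)^{1/2}\bigl(1+(s^{S\setminus\{e\}})^2\bigr)^{1/2}\le\eta .
\]
This settles the case $\sum_{S\ne\emptyset}r'_f(S)<1$.

In the other case, we use the Cauchy--Schwarz inequality and $\sum_es_e^2\ge2\log\eta$ to get
\[
 \Bigl(\sum_{|S|\ge2}r'_f(S)s^S\Bigr)^2\le\frac12\Bigl(\eta^2-1-\sum_{e\in\partial f}s_e^2\Bigr)\le\frac12(\eta^2-1-2\log\eta)\le(\eta-1)^2 .
\]
For the last step, the difference of the two sides vanishes at $\eta=1$ and has derivative $\eta-2+1/\eta\ge0$.
\end{proof}

For a set $H$ of edges of the cover, let $w(H)$ be the total weight of the configurations that are nonzero exactly on $H$. Then $W_M=\sum_Hw(H)$, and $w(H)=0$ if $H$ has a vertex of degree one. The weight $w(H)$ is multiplicative over vertex-disjoint unions, and a cycle of type $c$ has weight $w(c)$.

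\begin{lemma}\label{lem:tail}
For every $1\le\lambda<1/\theta$, we have $\sup_M\EE\sum_H\lambda^{|H|}|w(H)|<\infty$.
\end{lemma}

\begin{proof}
Let $S_{f,m}\subseteq\partial f$ consist of the edges whose lifts at $(f,m)$ lie in $H$. Contracting two tensors along all their common indices gives a tensor whose Euclidean norm is at most the product of their norms. The cover has no self-loops, so contracting its nodes one at a time yields
\begin{equation}\label{eq:cs}
 |w(H)|\le\prod_{f,m}r_f(S_{f,m}).
\end{equation}

Fix integers $0\le k_e\le M$. Consider a family of sets $(S_{f,m})$ in which each edge $e$ is selected $k_e$ times at each of its two ends. The family comes from some $H$ exactly when every $\sigma_e$ maps the selected indices at one end onto those at the other end. This has probability $\prod_e\binom M{k_e}^{-1}$.

Let $T_k$ be the expected sum of $|w(H)|$ over the sets $H$ that have $k_e$ edges over each $e$. Summing \eqref{eq:cs} over the families gives, for each $f$, the coefficient of $\prod_{e\in\partial f}t_e^{k_e}$ in $P_f(t)^M$. All coefficients of $P_f^M$ are nonnegative. So for every $t>0$, Lemma~\ref{lem:node} gives
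\[
 T_k\le\prod_e\binom M{k_e}^{-1}\prod_f\frac{P_f(t)^M}{\prod_{e\in\partial f}t_e^{k_e}}
 \le\prod_e\frac{(1+\theta t_e^2)^M}{\binom M{k_e}t_e^{2k_e}}
 =\prod_e\frac{\theta^{k_e}}{\binom M{k_e}p_e^{k_e}(1-p_e)^{M-k_e}},
\]
where $p_e=\theta t_e^2/(1+\theta t_e^2)$.

Let $p_e\to k_e/M$. If $k_e\in\{0,M\}$, the last denominator tends to one. Otherwise its limit is at least $(8k_e(1-k_e/M))^{-1/2}$, by~\cite[Lemma~17.5.1]{CT06}. Hence
\[
 T_k\le\prod_e\sqrt{1+8k_e}\;\theta^{k_e}.
\]
Multiplying by $\lambda^{\sum_ek_e}$ and summing over $k$ proves the lemma.
\end{proof}

\emph{Step 1: small subgraphs.} We use the standard counting argument for random covers; compare~\cite[Sec.~5]{GJR}. Consider a pattern with $v_f$ vertices over $f$ and $m_e$ edges over $e$. The expected number of its embeddings in $\hat\sN_M$ that respect the projections is
\begin{equation}\label{eq:count}
 \frac{\prod_f(M)_{v_f}}{\prod_e(M)_{m_e}}=M^{\sum_fv_f-\sum_em_e}\bigl(1+O(1/M)\bigr).
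\end{equation}
So the expected number of subgraphs of bounded size with more edges than vertices is $O(1/M)$. Two kinds of subgraphs have more edges than vertices: unions of cycles in which two distinct cycles meet, and graphs of minimum degree at least two that are not disjoint unions of cycles.

Let $N_{c,M}$ be the number of cycles of type $c$ in $\hat\sN_M$. By \eqref{eq:count}, $\EE\prod_c(N_{c,M})_{j_c}\to\prod_c\kappa(c)^{-j_c}$ for every finitely supported family $(j_c)$. Hence any finite collection of the $N_{c,M}$ converges jointly in distribution to the corresponding $N_c$.

\emph{Step 2: the limit variable.} Fix $1<\lambda<1/\theta$. Restrict the sum in Lemma~\ref{lem:tail} to single cycles and apply Fatou's lemma. This gives
\begin{equation}\label{eq:summable}
 \sum_c\lambda^{|c|}\,\frac{|w(c)|}{\kappa(c)}<\infty .
\end{equation}
By \eqref{eq:trace}, the series $\sum_kx^k\tr J_\mu^k/k$ converges for $|x|<\lambda$. The identity $\det(I-xJ_\mu)=\exp(-\sum_kx^k\tr J_\mu^k/k)$ extends to this disc, so the determinant has no zero there. Thus the spectral radius of $J_\mu$ is at most $1/\lambda<1$.

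By \eqref{eq:summable}, the product $\prod_c(1+|w(c)|)^{N_c}$ has the finite mean $\exp(\sum_c|w(c)|/\kappa(c))$. So the product $W$ converges absolutely almost surely, and
\begin{equation}\label{eq:meanW}
 \EE W=\exp\Bigl(\sum_c\frac{w(c)}{\kappa(c)}\Bigr)=\det(I-J_\mu)^{-1/2}.
\end{equation}
Either inequality in \eqref{eq:cond} forces $r_f(S)<1$ for $S\neq\emptyset$. By \eqref{eq:cs}, we then have $|w(c)|<1$. No factor of $W$ vanishes, so $W\ne0$ almost surely.

\emph{Step 3: convergence.} For a positive integer $K$, put
\[
 W_M^{(K)}=\sum_{|H|\le K}w(H),\qquad
 W^{(K)}=\sum_{(j_c):\ \sum_cj_c|c|\le K}\ \prod_c\binom{N_c}{j_c}w(c)^{j_c}.
\]
Replace $N_c$ by $N_{c,M}$ in the second expression. By Step~1, the result differs from $W_M^{(K)}$ by $O_K(1/M)$ in $L^1$. Step~1 then shows that $W_M^{(K)}\to W^{(K)}$ in distribution, and that $\EE W_M^{(K)}\to\EE W^{(K)}$.

Lemma~\ref{lem:tail} gives $\sup_M\EE|W_M-W_M^{(K)}|=O(\lambda^{-K})$. Dominated convergence gives $\EE|W-W^{(K)}|\to0$. Letting $K\to\infty$, we obtain $W_M\to W$ in distribution and $\EE W_M\to\EE W$. Since $W$ is finite and nonzero almost surely, $|W_M|^{1/M}\to1$ in probability. This proves part~2.

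\emph{Step 4: the error term.} Apply Lemma~\ref{lem:int} to the normalized transformed NFG. Represent a point of $\Gamma$ by unit vectors $\psi_e$, and put $s_e=(1-|\psi_e(0)|^2)^{1/2}$. At this point,
\[
 |Z_f|\le\sum_{S\subseteq\partial f}r_f(S)\prod_{e\in S}s_e\prod_{e\in\partial f\setminus S}\sqrt{1-s_e^2}\le\prod_{e\in\partial f}\bigl(1-(1-\theta)s_e^2\bigr)^{1/2}.
\]
The first step is the Cauchy--Schwarz inequality. The second is Lemma~\ref{lem:node} with $t_e=s_e/\sqrt{1-s_e^2}$, extended by continuity to $s_e=1$. Hence
\[
 |F|\le\prod_e\bigl(1-(1-\theta)s_e^2\bigr)\qquad\text{on }\Gamma .
\]

So $|F|$ attains its maximum on $\Gamma$ only at $z=0$. There $F=1$, the differential of $F$ vanishes, and the Hessian of $-\log F$ along $\Gamma$ has positive-definite real part. The stationary-phase expansion for complex phases~\cite[Thm.~7.7.5]{Ho} gives $\int_\Gamma F^M\Omega=M^{-d/2}(C+O(1/M))$ for some constant $C$. Therefore $\EE W_M$ differs from its limit by $O(1/M)$. By Step~3, this limit is the nonzero number \eqref{eq:meanW}, which proves part~1. \qed

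\end{document}
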